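\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title[Split equilibrium problems without paramonotonicity or consistency]
{A projection method for split equilibrium problems without paramonotonicity or consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hieu proved that a projected subgradient method for the split equilibrium problem converges weakly if the problem is solvable, the norm of the linear operator is known, and the bifunctions are pseudomonotone, paramonotone and weakly upper semicontinuous. We give a method that also uses only diagonal subgradients and projections, and that converges strongly. It needs neither paramonotonicity, weak upper semicontinuity, the operator norm nor square summable stepsizes, and the existence of a Minty solution can replace pseudomonotonicity. The same method treats pseudomonotone problems that have no solution. Its outputs then escape to infinity exactly when there is no least-squares solution. Otherwise the outputs that are asymptotically closest to the starting point converge in norm to the nearest least-squares solution. For semialgebraic data the whole output sequence converges. In general, passing to a subsequence cannot be avoided.
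\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In a split inverse problem \cite{CE,CGR}, two problems posed in different spaces are coupled by a linear map, which must send a solution of the first to a solution of the second. We study the case in which both are equilibrium problems \cite{BO}. For a nonempty closed convex subset $C$ of a real Hilbert space and a bifunction $f:C\times C\to\R$ vanishing on the diagonal, write
\begin{align*}
EP(f,C)&=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\\
M(f,C)&=\{x\in C: f(y,x)\le0\ \ \forall y\in C\}
\end{align*}
for the sets of solutions and of Minty solutions.

\medskip
\noindent\textbf{Problem (SEP).} \emph{The data are real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, bifunctions $f$ on $C$ and $F$ on $Q$, and a bounded linear operator $A:H_1\to H_2$. Find a point of}
$$\Omega=\{x\in EP(f,C): Ax\in EP(F,Q)\}.$$

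We call the problem \emph{consistent} if $\Omega\ne\emptyset$. Solvability of the two components does not imply consistency. When both components are solvable, a natural substitute for $\Omega$ is the set of \emph{least-squares solutions}
$$\Omega^\dagger=\arg\min\{\dist(Ax,EP(F,Q)): x\in EP(f,C)\}.$$

Most algorithms for (SEP) evaluate a resolvent or solve strongly convex programs involving the bifunctions. Hieu \cite{Hieu} avoided both by means of the iteration
\begin{equation}\label{PM}
\begin{cases}
u_n=P_Q(Ax_n),\quad y_n=P_Q\big(u_n-\beta_n g_n'/\max\{\rho_n,\|g_n'\|\}\big),\\
z_n=P_C\big(x_n+\mu_nA^*(y_n-Ax_n)\big),\\
x_{n+1}=P_C\big(z_n-\beta_n g_n/\max\{\rho_n,\|g_n\|\}\big).
\end{cases}
\end{equation}
Here $g_n'\in\partial_{\epsilon_n}F(u_n,\cdot)(u_n)$ and $g_n\in\partial_{\epsilon_n}f(z_n,\cdot)(z_n)$, and the parameters satisfy $\rho_n\ge\rho>0$, $0<a\le\mu_n\le\|A\|^{-2}$ and
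$$\sum\beta_n/\rho_n=\infty,\qquad \sum\beta_n\epsilon_n/\rho_n<\infty,\qquad \sum\beta_n^2<\infty.$$
By \cite[Theorem 3.4]{Hieu}, $\{x_n\}$ converges weakly to a point of $\Omega$ if $\Omega\neq\emptyset$ and both bifunctions have the following properties, which we state for $f$.
\begin{itemize}
\item[A1.] $f$ is pseudomonotone.
\item[A2.] $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is weakly upper semicontinuous.
\item[A3.] The diagonal $\epsilon$-subgradients are bounded on bounded sets.
\item[A4.] (Paramonotonicity) If $x\in EP(f,C)$, $y\in C$ and $f(y,x)=0$, then $y\in EP(f,C)$.
\end{itemize}
Examples in \cite[Sect.~4]{Hieu} show that \eqref{PM} can fail without A4 or without consistency. The removal of $\|A\|$ is left open there.

Strong convergence for (SEP) is known for methods that use more information about the bifunctions. Dinh et al.\ \cite{DSJK} combine a linesearch extragradient step with a resolvent. Gebrie and Wangkeeree \cite{GW} combine a subgradient step with a resolvent, and Suleiman et al.\ \cite{SKRK} use extragradient steps. The last two papers do not need $\|A\|$. All three assume consistency.

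More is known for a single equilibrium problem. Paramonotonicity can be avoided by averaging the iterates \cite{DL} or by self-adaptive rules that give weak convergence \cite{AH}. Konnov's combined relaxation methods \cite{Konnov} avoid it for multivalued problems in finite dimensions. The existence of a Minty solution replaces monotonicity in \cite{YH,SVN,DHF}. The Hilbert space results \cite{SVN,DHF} assume joint weak continuity, solve a strongly convex program at each step, and project onto the intersection of $C$ with all previous cuts. The extragradient variants in \cite{DTTC} relax the continuity assumption and simplify this projection. For set-valued monotone operators, D\'iaz Mill\'an \cite{DM} obtains strong convergence from an oracle that approximately maximizes the Minty gap.

Inconsistent problems are well understood when one can project onto the two solution sets, since Tikhonov regularization then applies \cite{CLR}. In (SEP) these sets are given only implicitly. For implicit sets that are finite intersections, Censor, Mansour and Reem \cite{CMR} find a best approximation pair in Euclidean space, assuming compactness and uniqueness. Methods for hierarchical problems, such as \cite{DDDP,MS}, are also related. They use convexity or monotonicity at the lower level.

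\medskip
\noindent\emph{\textbf{Question.} Do diagonal subgradients and projections suffice to solve (SEP) in norm without A4 and without $\|A\|$? What can they compute when $\Omega$ is empty?}
\medskip

We answer both questions with one algorithm. In place of A2 we need upper semicontinuity only in the norm topology. In place of A3 we need only local boundedness, and no bound at all if the feasible set has a relative interior point. The stepsizes need only tend to zero and have infinite sum. Under these conditions we prove the following.
\begin{enumerate}
\item If some $x\in M(f,C)$ has $Ax\in M(F,Q)$, the whole sequence of iterates converges strongly to a point of $\Omega$. No monotonicity is assumed. Under the hypotheses of \cite{Hieu} the limit is $P_\Omega(x_0)$ (Theorem \ref{thm1}).
\item Let $f,F$ be pseudomonotone and let each component be solvable. Then the outputs $p_j$ satisfy
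$$\liminf\|p_j-x_0\|=\dist(x_0,\Omega^\dagger)\in[0,\infty].$$
If $\Omega^\dagger\ne\emptyset$, every subsequence attaining this lower limit converges strongly to $P_{\Omega^\dagger}(x_0)$. The gap vector between the two problems is recovered as well. No compactness, uniqueness or error bound is assumed (Theorem \ref{thm2}).
\item For semialgebraic data in (2), one fixed choice of parameters makes the passage to a subsequence unnecessary (Theorem \ref{thm3}).
\end{enumerate}
Proposition \ref{sharp} shows that the lower limit in (2) cannot be turned into a limit by any deterministic method, even one that uses exact resolvents. We know of no earlier result of type (2), and of no result of type (1) for a method that sees only diagonal subgradients.

Several ingredients are borrowed. The normalized subgradient steps are those of \cite{SS,Hieu}. Projecting a fixed point onto an outer approximation is due to Haugazeau \cite{Hau,BC}, and retaining cuts to force a Cauchy sequence is the shrinking projection idea \cite{TTK,SVN,DHF}. Inner steps that produce either a cut or a certificate of approximate stationarity go back to \cite{Konnov}. Here the cut comes from the displacement of a subgradient trajectory, and $A$ is built into the metric of the outer projection. The inconsistent case rests on two further rules: old penalty parameters are revisited, and a point is output only if it raises the lower bound for its parameter by a definite amount.

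Sect.~\ref{pre} collects the tools we need. Sect.~\ref{main} states the algorithm and proves the three theorems. Sect.~\ref{remarks} discusses the hypotheses and the sharpness of the conclusions, and Sect.~\ref{extension} treats finite families of bifunctions.

\section{Preliminaries}\label{pre}

We write $P_X$ for the metric projection onto a nonempty closed convex set $X$, and we put $\dist(x,\emptyset)=\infty$.

\begin{lemma}[\cite{BCbook}]\label{proj}
$P_X$ is nonexpansive. If $z=P_X(a)$ and $w\in X$, then $\langle a-z,w-z\rangle\le0$. Equivalently, $\|w-z\|^2\le\|w-a\|^2-\|z-a\|^2$.
\end{lemma}

A bifunction $f$ is \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$. For $\epsilon\ge0$, its diagonal $\epsilon$-subdifferential at $x\in C$ is
$$\partial_\epsilon f(x,\cdot)(x)=\{g:\langle g,y-x\rangle\le f(x,y)+\epsilon\ \ \forall y\in C\}.$$
We abbreviate $\hat g=g/\max\{1,\|g\|\}$. The next lemma is Minty's classical argument.

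\begin{lemma}\label{minty}
Let $f(x,x)=0$, let $f(x,\cdot)$ be convex and lower semicontinuous, and let $f(\cdot,y)$ be upper semicontinuous. Then $M(f,C)$ is a closed convex subset of $EP(f,C)$. The two sets coincide if $f$ is pseudomonotone.
\end{lemma}

\begin{proof}
$M(f,C)$ is an intersection of closed convex sets. Let $x\in M(f,C)$, $y\in C$ and $y_t=(1-t)x+ty$ with $0<t<1$. Then
$$0=f(y_t,y_t)\le(1-t)f(y_t,x)+tf(y_t,y)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\to0$ gives $f(x,y)\ge0$. Pseudomonotonicity gives the reverse inclusion directly.
\end{proof}

We work in $H=H_1\times H_2$ with the product norm. Fix $x_0\in C$ and put
\begin{gather*}
K=C\times Q,\qquad B(x,u)=Ax-u,\qquad z^0=(x_0,Ax_0),\\
S=EP(f,C)\times EP(F,Q),\qquad M=M(f,C)\times M(F,Q).
\end{gather*}
For $\tau\ge1$, $w=(x,u)$ and $w'=(x',u')$, define
\begin{gather*}
\langle w,w'\rangle_\tau=\langle x,x'\rangle+\tau\langle Bw,Bw'\rangle,\\
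h_\tau(w)=\|w-z^0\|_\tau^2=\|x-x_0\|^2+\tau\|Ax-u\|^2.
\end{gather*}
The norm $\|\cdot\|_\tau$ is equivalent to the product norm. Since $\|u\|\le\|A\|\|x\|+\|Bw\|$,
\begin{equation}\label{kappa}
\|w\|^2\le\kappa\|w\|_\tau^2\quad\text{for all }\tau\ge1,\qquad\text{where }\kappa=2+\|A\|^2.
\end{equation}
The constant $\kappa$ appears only in proofs. Let $\Pi_\tau(X)$ be the minimizer of $h_\tau$ on a nonempty closed convex set $X\subset H$, and let
\begin{equation}\label{W}
W_\tau(z)=\{w:\langle z^0-z,w-z\rangle_\tau\le0\}=\{w:\|w-z\|_\tau^2\le h_\tau(w)-h_\tau(z)\}.
\end{equation}
This set contains $z$, and it is a half-space or all of $H$. By Lemma \ref{proj},
\begin{equation}\label{XW}
X\subset W_\tau(\Pi_\tau(X)).
\end{equation}

Suppose now that $S$ is nonempty, closed and convex. The \emph{gap vector} $v$ is the element of least norm in the closure of $B(S)$. Since this element is unique,
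$$\Omega^\dagger=\{x:(x,Ax-v)\in S\}.$$
Thus $\Omega^\dagger$ is closed and convex. If $\Omega\ne\emptyset$, then $v=0$ and $\Omega^\dagger=\Omega$. Put $d=\dist(x_0,\Omega^\dagger)$, and put $x^\dagger=P_{\Omega^\dagger}(x_0)$ when $d<\infty$. Finally, let
$$z(\tau)=(x(\tau),u(\tau))=\Pi_\tau(S),\qquad m(\tau)=h_\tau(z(\tau)).$$
We need the following standard properties of this Tikhonov path.

\begin{lemma}\label{path}
As $\tau\to\infty$, we have $m(\tau)/\tau\to\|v\|^2$, $Bz(\tau)\to v$ and $\|x(\tau)-x_0\|\to d$. If $d<\infty$, then $x(\tau)\to x^\dagger$.
\end{lemma}

\begin{proof}
For each $w=(x,u)\in S$,
$$\|v\|^2\le\|Bz(\tau)\|^2\le m(\tau)/\tau\le\|Bw\|^2+\|x-x_0\|^2/\tau.$$
So both middle terms tend to $\|v\|^2$. Lemma \ref{proj} then gives
$$\|Bz(\tau)-v\|^2\le\|Bz(\tau)\|^2-\|v\|^2\to0.$$
As $S$ is weakly closed, every weak cluster point of $x(\tau)$ lies in $\Omega^\dagger$. Hence $\liminf\|x(\tau)-x_0\|\ge d$. If $d<\infty$, comparing $z(\tau)$ with $(x^\dagger,Ax^\dagger-v)$ gives $\|x(\tau)-x_0\|\le d$. Then $x^\dagger$ is the only weak cluster point, and convergence of the norms makes the convergence strong.
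\end{proof}

A subset of $\R^r$ is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is.

\begin{lemma}[{\cite[Propositions 2.2.4 and 2.6.1]{BCR}}]\label{sa}
{\rm(i)} A set defined from semialgebraic sets by a first-order formula, with quantifiers over real variables, is semialgebraic.

{\rm(ii)} If $\psi:[1,\infty)\to\R$ is semialgebraic, there is an integer $N\geq 1$ such that $|\psi(\tau)|\le\tau^N$ for all large $\tau$.
\end{lemma}

\section{Algorithm and convergence}\label{main}

The algorithm uses three sequences of parameters.
\begin{itemize}
\item[C1.] $0<\beta_n\le1$, $\beta_n\to0$ and $\sum\beta_n=\infty$.
\item[C2.] $\epsilon_n\ge0$, and either $\epsilon_n\to0$ or $\sum\beta_n\epsilon_n<\infty$.
\item[C3.] $0<\delta_j\le1$ and $\delta_j\to0$.
\end{itemize}
Let $\pi(1),\pi(2),\dots$ be the sequence $1,\ 1,2,\ 1,2,3,\ \dots$. It satisfies $\pi(k)\le k$ and takes every positive integer value infinitely often.

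The iterations are grouped into \emph{rounds}. Round $j$ has a penalty $\tau_j$ and a tolerance $\delta_j$. Subgradient steps start from the projection of a \emph{center} $z$. If they move away from $z$, their displacement yields a cut and the center is updated. If they stay near $z$ until the stepsizes add up to one, the round ends.

\begin{algorithm}[Restarted projection method for SEPs]\label{alg}\leavevmode

\noindent\textbf{Initialization:} Choose $x_0\in C$. Set $n=0$, $j=1$, $\tau_1=1$, $k=0$, $D_0=H$, $z=z^0$, $w_0=P_K(z)$ and $T=e=0$.

\smallskip
\noindent\textbf{Iterative steps:} Let $w_n=(x_n,u_n)\in K$ be the current iterate.

\smallskip
\textbf{Step 1.} Select $g_n\in\partial_{\epsilon_n}f(x_n,\cdot)(x_n)$ and $g_n'\in\partial_{\epsilon_n}F(u_n,\cdot)(u_n)$. Compute
$$w_n^+=(x_n^+,u_n^+)=\big(P_C(x_n-\beta_n\hat g_n),\ P_Q(u_n-\beta_n\hat g_n')\big).$$
Set $T:=T+\beta_n$ and $e:=e+2\beta_n^2+4\beta_n\epsilon_n$.

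\smallskip
\textbf{Step 2.} Follow the first rule that applies.
\begin{itemize}
\item[(a)] If $e>\delta_j^2$, go to Step 4.
\item[(b)] If $\|w_n^+-z\|\ge2\delta_j$, form the half-space
$$E=\{w:\|w_n^+-w\|^2\le\|z-w\|^2+\delta_j^2\},$$
set $z:=\Pi_{\tau_j}\big(D_{j-1}\cap W_{\tau_j}(z)\cap E\big)$, and go to Step 4.
\item[(c)] If $T\ge1$, go to Step 3.
\item[(d)] Otherwise set $w_{n+1}=w_n^+$ and $n:=n+1$, and go to Step 1.
\end{itemize}

\textbf{Step 3} (end of round $j$). Set
$$z_j=(p_j,q_j)=z,\qquad m_j=h_{\tau_j}(z),\qquad D_j=D_{j-1}\cap W_{\tau_j}(z).$$
Call $j$ a \emph{record}, and output $(p_j,q_j)$, if $m_j\ge m_i+1/\tau_j$ for every earlier record $i$ with $\tau_i=\tau_j$.

If $m_j>k$, set $k:=k+1$ and $\tau_{j+1}=\pi(k)$. Otherwise set $\tau_{j+1}=j+1$. Then set $z:=\Pi_{\tau_{j+1}}(D_j)$ and $j:=j+1$, and go to Step 4.

\smallskip
\textbf{Step 4} (restart). Set $w_{n+1}=P_K(z)$, $T=e=0$ and $n:=n+1$. Go to Step 1.
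\end{algorithm}

We denote the set of records by $\mathcal R$. A \emph{run} is the block of iterations from the initialization or a restart up to the next restart. The center is constant during a run.

\begin{remark}
Computing $\Pi_\tau$ requires neither $\|A\|$ nor the inversion of an operator on $H$. For $a=(\xi,\eta)\in H$, put
$$J_\tau a=\big(\xi+A^*\eta,\ A(\xi+A^*\eta)+\eta/\tau\big).$$
Then $\langle J_\tau a,w\rangle_\tau=\langle a,w\rangle$ for all $w$. If $X=\{w:\langle a_i,w\rangle\le b_i,\ 1\le i\le r\}$ is nonempty, it follows that $\Pi_\tau(X)=z^0-\sum\lambda_iJ_\tau a_i$, where $\lambda\in\R^r_+$ maximizes
$$\sum_i\lambda_i(\langle a_i,z^0\rangle-b_i)-\frac12\sum_{i,l}\lambda_i\lambda_l\langle a_i,J_\tau a_l\rangle.$$
This program does not involve $C$, $Q$, $f$ or $F$.
\end{remark}

\begin{remark}\label{memory}
In round $j$ we have $r\le j+1$. The last run of that round has $\sum\beta_n\ge1$ and $2\sum\beta_n^2\le\delta_j^2$, so by the Cauchy--Schwarz inequality it has at least $2\delta_j^{-2}$ iterations. For $\delta_j=2^{-j}$, iteration $n$ therefore involves at most $2+\log_4(n+1)$ half-spaces.
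\end{remark}

Throughout this section we assume C1--C3 and the following two conditions on $(f,C)$, together with the same conditions on $(F,Q)$.
\begin{itemize}
\item[B1.] $f(x,x)=0$, $f(x,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,y)$ is upper semicontinuous in norm, for all $x,y\in C$.
\item[B2.] Step 1 selects \emph{admissible} subgradients, in one of two senses.
\begin{itemize}
\item[(a)] There is a locally bounded function $L:C\to[0,\infty)$, which need not be known, and $g$ is admissible at $x$ if $\|g\|\le L(x)$.
\item[(b)] $C$ has an interior point relative to its closed affine hull, and $g$ is admissible if it lies in $V=\overline{\operatorname{span}}(C-C)$.
\end{itemize}
\end{itemize}
By Lemma \ref{minty}, $M\subset S$, with equality if $f$ and $F$ are pseudomonotone. One supplementary assertion uses the following further condition, again for both bifunctions. It is contained in A2 and A3.
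\begin{itemize}
\item[(W)] $f(\cdot,y)$ is weakly upper semicontinuous and, in case B2(a), $L$ is bounded on bounded sets.
\end{itemize}

\begin{definition}\label{stat}
Let $\sigma>0$. A point $x\in H_1$ is \emph{$\sigma$-stationary} for $f$ if, for every $y\in C$, there are $x'\in C$, $\epsilon\ge0$ and an admissible $g\in\partial_\epsilon f(x',\cdot)(x')$ such that
$$\|x'-x\|\le\sigma,\qquad \langle\hat g,y-x'\rangle-\epsilon\ge-\sigma(1+\|y-x\|).$$
A pair $(x,u)$ is $\sigma$-stationary if $x$ is so for $f$ and $u$ is so for $F$.
\end{definition}

\begin{lemma}\label{closed}
Let $x^i$ be $\sigma_i$-stationary for $f$, where $\sigma_i\to0$. If $x^i\to\bar x$, then $\bar x\in EP(f,C)$. Under {\rm(W)}, it suffices that $x^i\rightharpoonup\bar x$. The same holds for $F$.
\end{lemma}

\begin{proof}
The sets
$$X_i=\{x'\in C:\|x'-x^l\|\le\sigma_l\text{ for some }l\ge i\}$$
are nonempty, bounded and decreasing. Every sequence with $x_i'\in X_i$ converges to $\bar x$, in norm in the first case and weakly in the second. In particular $\bar x\in C$. The functions
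$$\phi_i(y)=\sup_{x'\in X_i}f(x',y)\in(-\infty,\infty]$$
are convex and lower semicontinuous on $C$, and they decrease with $i$. Upper semicontinuity gives
\begin{equation}\label{phi}
\lim_i\phi_i(y)\le f(\bar x,y)\qquad\forall y\in C.
\end{equation}

Suppose that $f(\bar x,\bar y)<-c<0$ for some $\bar y\in C$. We claim that there are an index $i$, a point $y\in C$ and $\gamma>0$ such that
\begin{equation}\label{witness}
\langle g,y-x'\rangle-\epsilon\le-\gamma\max\{1,\|g\|\}
\end{equation}
for all $x'\in X_i$, all $\epsilon\ge0$ and all admissible $g\in\partial_\epsilon f(x',\cdot)(x')$.

In case B2(a), take $i$ so large that $\phi_i(\bar y)\le-c$ and $L$ is bounded on $X_i$, say by $L_0\ge1$. Then \eqref{witness} holds with $y=\bar y$ and $\gamma=c/L_0$.

In case B2(b), the closed sets $\{\phi_i\le i\}$ cover $C$ by \eqref{phi}. Baire's theorem, applied to the relative interior of $C$, gives $i_0$, $y^0\in C$ and $r>0$ such that
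$$y^0+b\in C\quad\text{and}\quad\phi_{i_0}(y^0+b)\le i_0\qquad\text{whenever } b\in V,\ \|b\|\le r.$$
Choose $i\ge i_0$ with $\phi_i(\bar y)\le-c$, and $\lambda\in(0,1)$ with $\lambda i_0-(1-\lambda)c\le-c/2$. Put $y=(1-\lambda)\bar y+\lambda y^0$. By convexity, for each such $b$,
$$\langle g,y+\lambda b-x'\rangle-\epsilon\le\phi_i(y+\lambda b)\le-c/2.$$
Since $g\in V$, maximizing over $b$ gives $\langle g,y-x'\rangle-\epsilon\le-c/2-\lambda r\|g\|$. So \eqref{witness} holds with $\gamma=\min\{c/2,\lambda r\}$.

Dividing \eqref{witness} by $\max\{1,\|g\|\}$ and using $\epsilon\ge0$, we obtain $\langle\hat g,y-x'\rangle-\epsilon\le-\gamma$. This contradicts the stationarity of $x^l$ for large $l$, because $\sigma_l(1+\|y-x^l\|)\to0$.
\end{proof}

\begin{lemma}\label{rounds}
Let $M\ne\emptyset$. Then Algorithm \ref{alg} is well defined and every round ends. Moreover, for every $j\geq 1$:

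{\rm(i)} $M\subset D_j\subset D_{j-1}$, $z_j\in D_j$, and
\begin{equation}\label{key}
\|w-z_j\|_{\tau_j}^2\le h_{\tau_j}(w)-m_j\qquad\forall w\in D_j;
\end{equation}

{\rm(ii)} every center $z$ of round $j$ lies in $D_{j-1}$ and satisfies $h_{\tau_j}(z)\le m_j$;

{\rm(iii)} $z_j$ is $2\delta_j$-stationary.
\end{lemma}

\begin{proof}
For $y\in C$, nonexpansiveness of $P_C$ and $\|\hat g_n\|\le1$ give
\begin{equation}\label{step}
\|x_n^+-y\|^2\le\|x_n-y\|^2+2\beta_n\langle\hat g_n,y-x_n\rangle+\beta_n^2.
\end{equation}
If $y\in M(f,C)$, then $\langle g_n,y-x_n\rangle\le f(x_n,y)+\epsilon_n\le\epsilon_n$, and so $\langle\hat g_n,y-x_n\rangle\le\epsilon_n$. The same estimates hold for $F$. Add them over the current run, which starts at $P_K(z)$. After Step 1 we then have
\begin{equation}\label{fejer}
\|w_n^+-w\|^2\le\|z-w\|^2+e\qquad\forall w\in M.
\end{equation}
Rule (b) is used only when $e\le\delta_j^2$. Hence $M\subset E$ whenever a cut is made.

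By induction and \eqref{XW}, every center of round $j$ satisfies
\begin{equation}\label{inv}
z\in D_{j-1},\qquad M\subset D_{j-1}\cap W_{\tau_j}(z).
\end{equation}
Indeed, this holds initially because $W_1(z^0)=H$, and every later center is $\Pi_{\tau_j}(X)$ for a closed convex set $X$ with $M\subset X\subset D_{j-1}$. In particular all the projections exist.

Suppose rule (b) replaces $z$ by $z'$. Since $z'\in E$,
$$2\delta_j\le\|w_n^+-z'\|+\|z'-z\|\le2\|z'-z\|+\delta_j.$$
Since also $z'\in W_{\tau_j}(z)$, relations \eqref{kappa} and \eqref{W} give
\begin{equation}\label{gain}
h_{\tau_j}(z')-h_{\tau_j}(z)\ge\|z'-z\|_{\tau_j}^2\ge\delta_j^2/(4\kappa).
\end{equation}
By \eqref{inv}, $h_{\tau_j}(z)\le h_{\tau_j}(w)$ for any fixed $w\in M$. So rule (b) is used only finitely often in round $j$.

By C1, each run is finite and has $T\le2$. A run that starts at index $l$ therefore has
$$e\le4\sup_{n\ge l}\beta_n+4\min\Big\{2\sup_{n\ge l}\epsilon_n,\ \sum_{n\ge l}\beta_n\epsilon_n\Big\}.$$
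This bound tends to $0$ as $l\to\infty$. So rule (a) is also used only finitely often in round $j$, and the round ends. Now (i) follows from \eqref{inv} and \eqref{W}, and (ii) follows from \eqref{inv} and \eqref{gain}.

For (iii), let $l,\dots,l'$ be the indices of the last run of round $j$. Its center is $z_j$, and it ends with $T\ge1$ and $e\le\delta_j^2$. All its points $w_n^+$ are within $2\delta_j$ of $z_j$. So is $w_l=P_K(z_j)$, because $w_l^+\in K$. Hence $\|x_n-p_j\|\le2\delta_j$ for $l\le n\le l'$. Fix $y\in C$ and sum \eqref{step} over the run. Since $\|x_l-y\|\le\|p_j-y\|$,
\begin{align*}
2\sum_{n=l}^{l'}\beta_n\big(\langle\hat g_n,y-x_n\rangle-\epsilon_n\big)
&\ge\|x_{l'}^+-y\|^2-\|p_j-y\|^2-e/2\\
&\ge-4\delta_j\|y-p_j\|-\delta_j^2/2\\
&\ge-4\delta_j(1+\|y-p_j\|).
\end{align*}
As $T\ge1$, some index $n$ of the run has $\langle\hat g_n,y-x_n\rangle-\epsilon_n\ge-2\delta_j(1+\|y-p_j\|)$. Thus $p_j$ is $2\delta_j$-stationary for $f$. The argument for $q_j$ is the same.
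\end{proof}

\begin{lemma}\label{bounded}
Let $M\ne\emptyset$, and suppose that the counter $k$ stays bounded. Then every large $j$ is a record and has $\tau_j=j$. Moreover, $\{z_j\}$ and $\{w_n\}$ converge strongly to $(\bar x,A\bar x)$ for some $\bar x\in\Omega$.
\end{lemma}

\begin{proof}
The counter is eventually constant. By Step 3, $\{m_j\}$ is bounded and $\tau_j=j$ for all large $j$. We always have $\tau_i\le i$, since $\pi(k)\le k$ and $k$ grows by at most one per round. So for large $j$ the penalty $j$ has not been used before, and $j$ is a record.

For large $i<j$ we have $z_j\in D_i$, and \eqref{key} gives
$$\kappa^{-1}\|z_j-z_i\|^2\le h_i(z_j)-m_i\le m_j-m_i.$$
Thus $\{m_j\}$ is eventually nondecreasing, hence convergent, and $\{z_j\}$ is a Cauchy sequence. Its limit $\bar z$ lies in $S$ by Lemmas \ref{closed} and \ref{rounds}(iii). Also $\|Bz_j\|^2\le m_j/j\to0$. So $\bar z=(\bar x,A\bar x)$ with $\bar x\in\Omega$.

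Let $z$ be any center of round $j+1$, with $j$ large. Lemma \ref{rounds}(ii) and \eqref{key} give
$$\kappa^{-1}\|z-z_j\|^2\le h_j(z)-m_j\le m_{j+1}-m_j.$$
So the centers converge to $\bar z$. An iterate $w_n$ of round $j+1$ with center $z$ either equals $P_K(z)$ or lies within $2\delta_{j+1}$ of $z$. Since $\bar z\in K$, in both cases $\|w_n-\bar z\|\le\|z-\bar z\|+2\delta_{j+1}$. Hence $w_n\to\bar z$.
\end{proof}

We can now treat consistent problems.

\begin{theorem}\label{thm1}
Suppose that $\Omega_M=\{x\in M(f,C):Ax\in M(F,Q)\}$ is nonempty. Then the whole sequence $\{x_n\}$ of Algorithm \ref{alg} converges strongly to a point $\bar x\in\Omega$. Moreover, $u_n\to A\bar x$ and $\|\bar x-x_0\|\le\dist(x_0,\Omega_M)$.

In particular, if $f$ and $F$ are pseudomonotone and $\Omega\ne\emptyset$, then $x_n\to P_\Omega(x_0)$.
\end{theorem}

\begin{proof}
Let $x^*\in\Omega_M$. Then $(x^*,Ax^*)\in M\subset D_j$, so \eqref{key} gives
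$$\|p_j-x_0\|^2\le m_j\le\|x^*-x_0\|^2\qquad\forall j.$$
The counter increases only when $m_j>k$, so it stays bounded and Lemma \ref{bounded} applies. In the limit, $\|\bar x-x_0\|\le\|x^*-x_0\|$. In the pseudomonotone case, $\Omega=\Omega_M$ is closed and convex by Lemma \ref{minty}, so this inequality identifies $\bar x$ as $P_\Omega(x_0)$.
\end{proof}

The next theorem makes no assumption on $\Omega$ or $\Omega^\dagger$.

\begin{theorem}\label{thm2}
Let $f$ and $F$ be pseudomonotone, and let $EP(f,C)$ and $EP(F,Q)$ be nonempty. Then $\mathcal R$ is infinite and $\tau_j\to\infty$ along $\mathcal R$. With all limits and subsequences taken along $\mathcal R$, the following statements hold.

{\rm(i)} The counter $k$ stays bounded if and only if $\Omega\ne\emptyset$.

{\rm(ii)} $\liminf\|p_j-x_0\|=\dist(x_0,\Omega^\dagger)$. In particular, $\|p_j\|\to\infty$ if and only if $\Omega^\dagger=\emptyset$. If $\Omega^\dagger\ne\emptyset$, every subsequence attaining the lower limit converges strongly to $P_{\Omega^\dagger}(x_0)$.

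{\rm(iii)} $\limsup\|Ap_j-q_j\|=\|v\|$. We have $Ap_j-q_j\to v$ strongly along every subsequence that attains the upper limit or on which $p_j$ is bounded. If $C$ is bounded, this convergence holds along all of $\mathcal R$.

{\rm(iv)} Every strong cluster point of $\{p_j\}$ lies in $\Omega^\dagger$. Under {\rm(W)}, so does every weak cluster point.
\end{theorem}

\begin{proof}
Here $S=M$ is nonempty, closed and convex. Statement (i) follows from Lemma \ref{bounded} and the proof of Theorem \ref{thm1}. If $\Omega\ne\emptyset$, these results give all the other assertions too, since $v=0$ and $z_j\to(x^\dagger,Ax^\dagger)$.

Assume from now on that $\Omega=\emptyset$. Then $k\to\infty$, so every positive integer is the penalty of infinitely many rounds. Taking $w=z(\tau_j)$ in \eqref{key}, we get, for every round,
\begin{equation}\label{track}
\|z(\tau_j)-z_j\|_{\tau_j}^2\le m(\tau_j)-m_j.
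\end{equation}

\emph{Rounds with a fixed penalty.} Fix a positive integer $\tau$ and let $I_\tau=\{j:\tau_j=\tau\}$. For $i<j$ in $I_\tau$, relations \eqref{key} and \eqref{track} give
$$\|z_j-z_i\|_\tau^2\le m_j-m_i,\qquad m_j\le m(\tau).$$
So $\{z_j\}_{j\in I_\tau}$ converges strongly. Its limit lies in $S$ by Lemmas \ref{closed} and \ref{rounds}(iii), and $h_\tau\le m(\tau)$ at that limit. Therefore
\begin{equation}\label{fixed}
z_j\to z(\tau)\quad\text{and}\quad m_j\to m(\tau)\qquad\text{as }j\to\infty\text{ in }I_\tau.
\end{equation}

\emph{Records.} The first element of $I_\tau$ is a record. Each further record in $I_\tau$ raises the value $m_j$ by at least $1/\tau$, and $0\le m_j\le m(\tau)$. So $I_\tau\cap\mathcal R$ is finite and nonempty. It follows that $\mathcal R$ is infinite and $\tau_j\to\infty$ along $\mathcal R$.

Let $j(\tau)$ be the last record in $I_\tau$. Every later $j\in I_\tau$ has $m_j<m_{j(\tau)}+1/\tau$. By \eqref{fixed}, $m(\tau)\le m_{j(\tau)}+1/\tau$, and \eqref{track} gives
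$$\|z_{j(\tau)}-z(\tau)\|_\tau^2\le1/\tau.$$
Note that $j(\tau)\ge\tau$. By Lemma \ref{path},
\begin{equation}\label{good}
\|p_{j(\tau)}-x_0\|\to d\quad\text{and}\quad Bz_{j(\tau)}\to v\qquad\text{as }\tau\to\infty.
\end{equation}

\emph{Residuals.} Dividing \eqref{track} by $\tau_j$ gives
\begin{equation}\label{res}
\|Bz(\tau_j)-Bz_j\|^2\le m(\tau_j)/\tau_j-\|Bz_j\|^2.
\end{equation}
By Lemma \ref{path}, $\limsup\|Bz_j\|\le\|v\|$ along $\mathcal R$, and equality holds by \eqref{good}. Along any subsequence of $\mathcal R$ with $\|Bz_j\|\to\|v\|$, the right side of \eqref{res} tends to $0$, so $Bz_j\to v$.

\emph{Weak cluster points.} Consider a subsequence of $\mathcal R$ on which $p_j$ is bounded. Then $z_j$ is bounded on it, because $Bz_j$ is. Let $\bar z=(\bar x,\bar u)$ be any of its weak cluster points. We have $\|B\bar z\|\le\|v\|$. Also $\bar z\in D_i$ for every $i$, since these sets are nested, closed and convex. Apply \eqref{key} with $w=\bar z$ to the rounds in $I_\tau$ and use \eqref{fixed}. This gives
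$$\|\bar z-z(\tau)\|_\tau^2\le h_\tau(\bar z)-m(\tau).$$
Since $m(\tau)\ge\|x(\tau)-x_0\|^2+\tau\|v\|^2$, we obtain, for every positive integer $\tau$,
\begin{equation}\label{cluster}
\|\bar x-x(\tau)\|^2+\|x(\tau)-x_0\|^2+\tau\big(\|v\|^2-\|B\bar z\|^2\big)\le\|\bar x-x_0\|^2.
\end{equation}
The three terms on the left are nonnegative. Letting $\tau\to\infty$ and using Lemma \ref{path}, we conclude that
\begin{equation}\label{concl}
\|B\bar z\|=\|v\|,\qquad d<\infty,\qquad \|\bar x-x^\dagger\|^2+d^2\le\|\bar x-x_0\|^2.
\end{equation}

\emph{Conclusion.} By \eqref{concl} and weak lower semicontinuity of the norm, $\liminf\|p_j-x_0\|\ge d$. Equality holds by \eqref{good}. Suppose that $\|p_j-x_0\|\to d<\infty$ along a subsequence. Each of its weak cluster points has $\|\bar x-x_0\|\le d$, and so equals $x^\dagger$ by \eqref{concl}. Weak convergence and convergence of the norms give $p_j\to x^\dagger$. This proves (ii).

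Along a subsequence with $p_j$ bounded, the first relation in \eqref{concl} gives $\liminf\|Bz_j\|\ge\|v\|$. So the upper limit is attained and $Bz_j\to v$. If $C$ is bounded, then so is $\{p_j\}$, because $\dist(p_j,C)\le2\delta_j$. This proves (iii).

Finally, suppose $p_j$ tends to $\bar x$, strongly or weakly, along a subsequence. By (iii), $q_j$ tends to $A\bar x-v$ in the same sense. Lemma \ref{closed} gives $(\bar x,A\bar x-v)\in S$, where (W) is used in the weak case. This proves (iv).
\end{proof}

The subsequences in (ii) are singled out by the computed numbers $\|p_j-x_0\|$. For semialgebraic problems no selection is needed.

\begin{theorem}\label{thm3}
In Theorem \ref{thm2}, let $H_1,H_2$ be Euclidean spaces, let $C,Q,f,F$ be semialgebraic, and select subgradients as in {\rm B2(b)}. Suppose that $j^N\delta_j\to0$ for every $N$, as is the case for $\delta_j=2^{-j}$. Then $Ap_j-q_j\to v$ along all of $\mathcal R$. If $\Omega^\dagger\ne\emptyset$, then also $p_j\to P_{\Omega^\dagger}(x_0)$ along all of $\mathcal R$.
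\end{theorem}

\begin{proof}
For real $\tau\ge1$, let $G_\tau$ be the set of $\sigma\in(0,1]$ such that every $\sigma$-stationary pair $w$ satisfies $h_\tau(w)\ge m(\tau)-1/\tau$. If $G_\tau$ contains $\sigma$, it contains $(0,\sigma]$.

The set $G_\tau$ is nonempty. Otherwise there would be $(1/i)$-stationary pairs $w^i$ with $h_\tau(w^i)<m(\tau)-1/\tau$. They would be bounded, and a cluster point would lie in $S$ by Lemma \ref{closed}. This contradicts the definition of $m(\tau)$.

Thus $\Delta(\tau)=\sup G_\tau>0$. The set $S$, the function $m$ and the relation in Definition \ref{stat} are given by first-order formulas in the data. By Lemma \ref{sa}, $1/\Delta$ is semialgebraic, and $\Delta(\tau)\ge\tau^{-N}$ for some $N$ and all large $\tau$. Since $\tau_j\le j$ and $\tau_j\to\infty$ along $\mathcal R$, every large record satisfies
$$2\delta_j<j^{-N}\le\tau_j^{-N}\le\Delta(\tau_j).$$
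By Lemma \ref{rounds}(iii), $m_j\ge m(\tau_j)-1/\tau_j$. Taking $w=z(\tau_j)$ in \eqref{key} gives $\|z_j-z(\tau_j)\|_{\tau_j}^2\le1/\tau_j$. Both conclusions now follow from Lemma \ref{path}.
\end{proof}

\section{Further remarks}\label{remarks}

We first compare our hypotheses with A1--A4.

\begin{remark}
Condition A3 is used in \cite{Hieu} as a bound on the subgradients selected over a bounded set, and in this form it implies B2(a). Since A2 implies B1, Theorem \ref{thm1} covers every problem covered by \cite[Theorem 3.4]{Hieu}.

Case B2(b) requires no bound. The projection onto $V$ of a diagonal $\epsilon$-subgradient is again one, and such subgradients exist under B1 whenever $\epsilon>0$. So B2(b) can always be arranged in finite dimensions. If $C$ has an interior point, every selection is admissible.
\end{remark}

\begin{remark}
Each relaxation of the hypotheses admits new problems.

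(i) The bifunction $f(x,y)=x_1y_2-x_2y_1$ on $\R^2$ violates A4. With $F=f$, $A=I$ and $x_0\neq0$, iteration \eqref{PM} does not converge to the solution $0$ \cite[Sect.~4]{Hieu}. Algorithm \ref{alg} does, by Theorem \ref{thm1}.

(ii) Let $P$ be the projection onto the unit ball of $\ell^2$, and let $f(x,y)=\langle Px,y-x\rangle$ on $\ell^2$. This bifunction is pseudomonotone and satisfies B1. It violates A2, because $e_1+e_i\rightharpoonup e_1$ while, for $i\ge2$,
$$f(e_1+e_i,-2e_1)=-2\sqrt2>-3=f(e_1,-2e_1).$$

(iii) The bifunction $f(x,y)=x^2(y-x)$ on $[-1,1]$ has the Minty solution $-1$. It violates A1, because $f(0,-1)=0$ and $f(-1,0)=1$.
\end{remark}

\begin{remark}
On an inconsistent problem, iteration \eqref{PM} can converge to a point outside $EP(f,C)$. Take $C=[-1,1]$, $Q=\{1\}$, $A=I$, $f(x,y)=y^2-x^2$, $F=0$, $\mu_n=\rho_n=1$ and $g_n=2z_n$. Then $z_n=1$ and $x_{n+1}=P_C(1-\beta_n)\to1$, whereas $EP(f,C)=\Omega^\dagger=\{0\}$.

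The Nash--Cournot test problems in \cite[Sect.~6]{Hieu} are made consistent by setting their constant vectors to zero. For arbitrary constant vectors they remain pseudomonotone and semialgebraic, with compact feasible sets. Theorem \ref{thm3} therefore gives convergence of the outputs to the nearest least-squares solution.
\end{remark}

We now show that the lower and upper limits in Theorem \ref{thm2} are not a defect of our algorithm. Let $C=H_1=\ell^2\times\R$, with points $x=(s,t)$, and let $Q=H_2=\R$. Consider the problems
\begin{equation}\label{class}
Ax=\sum_{l\ge1}2^{-l}s_l,\qquad F(u,u')=|u'-1|-|u-1|,\qquad f(x,y)=\varphi(y)-\varphi(x),
\end{equation}
where $\varphi$ is convex, $1$-Lipschitz and attains its minimum. They all satisfy A1--A4, and $EP(F,Q)=\{1\}$.

A \emph{deterministic method} knows all the data except $\varphi$. It makes queries $(x,r)\in H_1\times(0,\infty)$ and receives $\varphi(x)$, $\partial\varphi(x)$ and the resolvent
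$$\operatorname{prox}_{r\varphi}(x)=\arg\min_y\{r\varphi(y)+\tfrac12\|y-x\|^2\}.$$
It outputs points $a_1,a_2,\dots$ of $H_1$, each after finitely many queries. Every action is an arbitrary function of the previous answers. The proof below is a resisting oracle argument in the tradition of \cite{NY}.

\begin{proposition}\label{sharp}
Suppose that the outputs of a deterministic method converge weakly to a point of $\Omega$ on every consistent problem \eqref{class}. Then there is a problem \eqref{class} for which $\Omega^\dagger=EP(f,C)$ is a single point and $\|v\|=1$, but a subsequence of the outputs satisfies
$$\|a_i\|\to\infty\quad\text{and}\quad\dist(Aa_i,EP(F,Q))\to0.$$
\end{proposition}

\begin{proof}
Let $\mathcal P$ consist of those $\varphi$ in \eqref{class} that are maxima of finitely many affine functions, each with finitely many nonzero coefficients, all rational. This family is countable, so the method makes only countably many queries on all its members together. Choose $\theta\in\R$ different from the $t$-coordinate of each of these queries. Let $Z$ be the hyperplane $\{t=\theta\}$.

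Choose rationals $b_l<\theta<b_l'$ converging to $\theta$, and rationals $c_l$ with $0<c_l\le\min\{1,\theta-b_l,b_l'-\theta\}$. Put
$$\chi_l(t)=c_l\dist(t,[b_l,b_l']),\qquad\chi=\sup_l\chi_l.$$
Then $\chi$ is continuous, $\chi(\theta)=0$, and $0<\chi(t)\le(t-\theta)^2$ for $t\ne\theta$. For a sequence $\eta$ of rationals $\eta_l\in[0,1/l]$, define
$$\varphi_\eta(s,t)=\sup_l\max\{\chi_l(t),\ \eta_l|s_l|\}.$$
This function is allowed in \eqref{class}, and its truncations to finitely many $l$ belong to $\mathcal P$. We make three observations.

First, if $x=(s,t)\notin Z$, then $y=\operatorname{prox}_{r\varphi_\eta}(x)\notin Z$. Indeed, if $y\in Z$, then $\varphi_\eta(y+(0,\lambda))\le\varphi_\eta(y)+\lambda^2$. Minimality of $y$ gives $0\le(r+\frac12)\lambda^2+\lambda(\theta-t)$ for all real $\lambda$, and hence $t=\theta$.

Second, take finitely many queries outside $Z$. These points and their resolvents have a bounded neighborhood $U$ on which $\chi\ge\gamma$ for some $\gamma>0$. Inserting or deleting terms that are at most $\gamma/2$ on $U$ does not change $\varphi_\eta$ on $U$. It therefore does not change the answers to these queries, since a local minimizer of a convex function is a global one.

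Third, the method never queries a point of $Z$ when run on $\varphi_\eta$. Suppose its first $N\geq0$ queries avoid $Z$. Since $c_l\to0$ and $\eta_l\to0$, the second observation shows that a sufficiently long truncation gives the same $N$ answers. The next query is thus also made on a member of $\mathcal P$, so it avoids $Z$.

We now choose positive $\eta_l$ recursively, starting with $\eta_1=1$. Given $\eta_1,\dots,\eta_l$, continue the sequence by zeros. The resulting problem has
$$EP(f,C)=\{(s,\theta):s_1=\dots=s_l=0\}.$$
It is consistent, and by the Cauchy--Schwarz inequality every point of $\Omega$ has norm at least $\sqrt3\,2^l$. So there is an index $i_l$, larger than the indices already chosen, such that on this problem
\begin{equation}\label{far}
\|a_{i_l}\|\ge2^l,\qquad|Aa_{i_l}-1|\le1/l.
\end{equation}
By the second and third observations, there is $\rho_l>0$ such that the first $i_l$ outputs are the same for every continuation whose later terms are at most $\rho_l$. Choose a positive rational $\eta_{l+1}\le\min\{\rho_1,\dots,\rho_l,1/(l+1)\}$.

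For the complete sequence $\eta$, relation \eqref{far} holds for every $l$. The corresponding problem has $EP(f,C)=\{(0,\theta)\}$ and $v=-1$.
\end{proof}

\section{Split common equilibrium problems}\label{extension}

Let $f_1,\dots,f_N$ be bifunctions on $C$ and $F_1,\dots,F_N$ bifunctions on $Q$. Families of different sizes can be brought to this form by repeating members. The split common equilibrium problem \cite[Sect.~5]{Hieu} asks for $x\in\bigcap_iEP(f_i,C)$ with $Ax\in\bigcap_iEP(F_i,Q)$. Define $S$, $M$, $\Omega$, $\Omega_M$, $\Omega^\dagger$ and $v$ as before, using the intersections in place of the single solution sets and Minty sets.

\begin{algorithm}[Parallel version]\label{alg2}
Keep $N$ iterates $w_n^i=(x_n^i,u_n^i)$, all set to $P_K(z)$ initially and at each restart. In Step 1, update $w_n^i$ with the pair $(f_i,F_i)$, and update $T$ and $e$ once. Rule (b) applies if $\|(w_n^i)^+-z\|\ge2\delta_j$ for some $i$, and one such $i$ is used to form $E$. The rest is as in Algorithm \ref{alg}.
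\end{algorithm}

\begin{theorem}\label{thm4}
Assume {\rm C1--C3}, and let every $f_i$ and $F_i$ satisfy {\rm B1} and {\rm B2}. Then Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} hold for Algorithm \ref{alg2}. The hypotheses on bifunctions are imposed on each member, the nonemptiness hypotheses refer to the intersections, and $\{x_n\}$ stands for any of the sequences $\{x_n^i\}$.
\end{theorem}

\begin{proof}
The set $M$ is contained in $M(f_i,C)\times M(F_i,Q)$ for each $i$. So \eqref{fejer} holds for every trajectory, and every cut contains $M$. In the last run of round $j$, all $N$ trajectories stay within $2\delta_j$ of the center. Hence Lemma \ref{rounds} holds, with $z_j$ being $2\delta_j$-stationary for every pair $(f_i,F_i)$. Applying Lemma \ref{closed} to each bifunction shows that limits of such points lie in $S$. The remaining proofs use only these two lemmas, the results of Sect.~\ref{pre}, and the rules in Steps 2--4, so they apply without change.
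\end{proof}

For example, let $C_i,Q_i$ be closed convex subsets of one Hilbert space, with $\bigcap C_i$ and $\bigcap Q_i$ nonempty. Take $A=I$, take $C$ and $Q$ to be the whole space, and put $f_i(x,y)=\dist(y,C_i)-\dist(x,C_i)$, with $F_i$ defined likewise. The subgradients are obtained by projecting onto the individual sets. Theorem \ref{thm4} then applies to the best approximation pair problem of \cite{CMR}, without finite dimensionality, compactness or uniqueness.

\section{Conclusions}

Diagonal subgradients and projections suffice to solve a split equilibrium problem in norm whenever it has a Minty solution. This strengthens the conclusion of \cite[Theorem 3.4]{Hieu} and removes its paramonotonicity, weak upper semicontinuity, square summability and operator norm requirements. For pseudomonotone problems, the same algorithm detects inconsistency in the limit and recovers the gap vector and, when it exists, the nearest least-squares solution. In general it does so along subsequences, as Proposition \ref{sharp} shows it must. For semialgebraic data the whole output sequence can be used.

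The additional cost over \eqref{PM} is a quadratic program at each change of center, with $O(\log n)$ variables when $\delta_j=2^{-j}$. Our results are qualitative: we have not proved a rate of convergence or tested the method numerically.

\begin{thebibliography}{99}

\bibitem{AH} P. K. Anh and T. N. Hai, Novel self-adaptive algorithms for non-Lipschitz equilibrium problems with applications, \emph{J. Global Optim.}, \textbf{73} (2019), 637--657.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, \emph{Math. Oper. Res.}, \textbf{26} (2001), 248--264.

\bibitem{BCbook} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, Cham, 2017.

\bibitem{BO} E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, \emph{Math. Student}, \textbf{63} (1994), 123--145.

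\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{CE} Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, \emph{Numer. Algorithms}, \textbf{8} (1994), 221--239.

\bibitem{CGR} Y. Censor, A. Gibali and S. Reich, Algorithms for the split variational inequality problem, \emph{Numer. Algorithms}, \textbf{59} (2012), 301--323.

\bibitem{CMR} Y. Censor, R. Mansour and D. Reem, The alternating simultaneous Halpern--Lions--Wittmann--Bauschke algorithm for finding the best approximation pair for two disjoint intersections of convex sets, arXiv:2304.09600.

\bibitem{CLR} R. Chen et al., Regularization method for the approximate split equality problem in infinite-dimensional Hilbert spaces, \emph{Abstr. Appl. Anal.}, (2013), Article 813635.

\bibitem{DDDP} S. Dempe, N. Dinh, J. Dutta and T. Pandit, Simple bilevel programming and extensions, Part II: Algorithms, arXiv:1912.06380.

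\bibitem{DHF} L. Deng, R. Hu and Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

\bibitem{DM} R. D\'iaz Mill\'an, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640.

\bibitem{DSJK} B. V. Dinh, D. X. Son, L. Jiao and D. S. Kim, Linesearch algorithms for split equilibrium problems and nonexpansive mappings, \emph{Fixed Point Theory Appl.}, (2016), Article 27.

\bibitem{DTTC} B. V. Dinh, T. T. H. Thanh, B. T. Tuyen and J.-S. Chen, The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces, manuscript, \url{https://math.ntnu.edu.tw/~jschen/Papers/VPEA4NEP-final.pdf}.

\bibitem{DL} P. M. Duc and X. T. Le, A splitting subgradient algorithm for solving equilibrium problems involving the sum of two bifunctions and application to Cournot--Nash model, \emph{RAIRO Oper. Res.}, \textbf{55} (2021), S1395--S1410.

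\bibitem{GW} A. G. Gebrie and R. Wangkeeree, Hybrid projected subgradient-proximal algorithms for solving split equilibrium problems and split common fixed point problems of nonexpansive mappings in Hilbert spaces, \emph{Fixed Point Theory Appl.}, (2018), Article 5.

\bibitem{Hau} Y. Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}, Th\`ese, Universit\'e de Paris, 1968.

\bibitem{Hieu} D. V. Hieu, Projection methods for solving split equilibrium problems, arXiv:1904.07600 (2019).

\bibitem{Konnov} I. V. Konnov, \emph{Combined Relaxation Methods for Variational Inequalities}, Springer, Berlin, 2001.

\bibitem{MS} M. Marschner and M. Staudigl, Tikhonov regularized exterior penalty methods for hierarchical variational inequalities, arXiv:2508.20872.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, New York, 1983.

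\bibitem{SS} P. Santos and S. Scheimberg, An inexact subgradient algorithm for equilibrium problems, \emph{Comput. Appl. Math.}, \textbf{30} (2011), 91--107.

\bibitem{SVN} J. J. Strodiot, P. T. Vuong and T. T. V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, \emph{J. Global Optim.}, \textbf{64} (2016), 159--178.

\bibitem{SKRK} Y. I. Suleiman, P. Kumam, H. ur Rehman and W. Kumam, A new extragradient algorithm with adaptive step-size for solving split equilibrium problems, \emph{J. Inequal. Appl.}, (2021), Article 136.

\bibitem{TTK} W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, \emph{J. Math. Anal. Appl.}, \textbf{341} (2008), 276--286.

\bibitem{YH} M. Ye and Y. He, A double projection method for solving variational inequalities without monotonicity, \emph{Comput. Optim. Appl.}, \textbf{60} (2015), 141--150.

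\end{thebibliography}
\end{document}
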